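# Generalized Common Information versus Mutual Information: Area Inequalities and a Universal Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information-correlation function $C_\beta(X;Y)$ of Yu, Li, and Chen is the least information about two sources that must be revealed to bring their conditional maximal correlation down to $\beta$. In this paper, we ask how the mutual information constrains this function. For sources on standard Borel alphabets, we show that $\int_0^1C_\beta\,d\beta\le I(X;Y)$, with equality for jointly Gaussian sources. Hence $C_\beta\le I(X;Y)/\beta$, although Wyner's common information $C_0$ admits no bound in terms of mutual information. We also show that $C_\beta\le I(X;Y)$ for all such sources when $\beta\ge0.95$, and that this fails for some finite source at $\beta=0.85$. Furthermore, the multi-letter rate of distributed common information extraction satisfies the same area inequality in the variable $\beta^2$. Its constant is optimal over general alphabets, as we show by determining this rate for a Gaussian pair with correlation $\rho\in(0,1)$ to within $3\rho/(1+\rho)$ nats.

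**Index Terms.** Common information, conditional maximal correlation, information-correlation function, mutual information, distributed extraction.

## I. Introduction

The two classical notions of common information lie on opposite sides of the mutual information. For sources $X,Y$ with finite alphabets, the common informations of Gács and Körner [1] and of Wyner [2] satisfy
$$C_{GK}(X;Y)\le I(X;Y)\le C_W(X;Y);$$
see [5] for a survey. Yu, Li, and Chen [3] joined the two outer terms by the *information-correlation function*
$$C_\beta(X;Y)=\inf_{P_{U|XY}:\ \rho_m(X;Y|U)\le\beta}I(XY;U),\qquad 0\le\beta\le1,\tag{1}$$
where $\rho_m$ denotes maximal correlation. This function decreases from $C_0=C_W$ to $C_{1^-}=C_{GK}$. It was related to source synthesis and information extraction in [3], and to non-interactive simulation in [4].

This picture leaves the middle term unexplained. *What does the mutual information say about the curve between its endpoints?* At $\beta=0$ it gives no upper bound: $k$ independent Gaussian pairs with correlation $k^{-1/2}$ have $I\to1/2$ and $C_W\sim\sqrt k$. At the other end, the identity $C_{1^-}=C_{GK}$ only shows that $C_\beta\le I$ for some $\beta<1$ that depends on the source.

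In this paper, we give three answers, which hold uniformly over all sources on standard Borel alphabets.

1. The area under the curve is at most $I(X;Y)$, and Gaussian sources attain this bound (Theorem 1).
2. The curve is at or below $I(X;Y)$ from a universal level of $\beta$ onward. The smallest such level lies between $0.85$ and $0.95$ (Theorems 2 and 3).
3. If the sources are described separately, the area inequality holds with $\beta^2$ in place of $\beta$ (Theorem 4). Its constant is optimal, by a multi-letter converse for Gaussian sources (Theorem 5).

Consequently, as $\beta\downarrow0$, the worst-case cost per nat of mutual information has order $1/\beta$ in the centralized setting and $1/\beta^2$ in the distributed setting.

Our starting point is the known relation between maximal correlation and second derivatives of entropy, developed by Anantharam, Gohari, Kamath, and Nair [6] and by Beigi and Gohari [7]. Wu and Fischer [8] used it to locate phase transitions of the information bottleneck. We apply it to the Lagrangian of the relaxed Wyner common information studied by Sula and Gastpar [9], and integrate over the multiplier.

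Related decompositions of measures at small entropy cost are due to Austin [10], whose components are concentrated or nearly product, and Eldan [11], whose components have small average covariance. The constraint in (1) instead concerns all pairs of functions in almost every component. Matveev and Romashchenko [12] relate the spectrum of a pair to the extractability of its mutual information. For separate descriptions of Gaussian sources, Courtade and Jiao [13] obtained the sharp trade-off when the residual dependence is measured by mutual information. To our knowledge, the results above do not appear in these works.

Section II proves two lemmas. Sections III and IV treat the centralized and distributed settings, and Section V lists what remains open. The longer proofs are in the appendices.

### A. Notation and Preliminaries

Logarithms are natural, and alphabets are standard Borel spaces unless stated to be finite. The maximal correlation $\rho_m(X;Y)$ is the least $\beta\ge0$ such that
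$$2\operatorname{cov}(f(X),g(Y))\le\beta\,[\operatorname{var}f(X)+\operatorname{var}g(Y)]\tag{2}$$
for all square-integrable $f,g$. The conditional version is $\rho_m(X;Y|U)=\operatorname{ess\,sup}_u\rho_m(X;Y|U=u)$; see [4, Thm. 3]. For jointly Gaussian scalars it equals the absolute conditional correlation coefficient. For independent pairs taken together, the maximal correlation is the largest of the individual values [3, Lemmas 11 and 12].

**Property 1** ([3, Lemma 16 and Thm. 2]). $C_\beta$ is additive over independent pairs. For a Gaussian pair with correlation $\rho\in[0,1)$,
$$C_\beta(X;Y)=[\operatorname{artanh}\rho-\operatorname{artanh}\beta]^+.\tag{3}$$

## II. Auxiliary Variables with Small Conditional Maximal Correlation

### A. Definition

**Definition 1.** The *one-sided information-correlation function* $C^\to_\beta(X;Y)$ is the infimum in (1) restricted to Markov chains $U\to X\to Y$.

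**Definition 2.** For finite alphabets and $t\in[0,1]$, let
$$L(t)=\min_{P_{U|XY}}\big\{I(X;Y|U)+t\,I(XY;U)\big\}.\tag{4}$$
Let $L^\to(t)$ be the same minimum restricted to $U\to X\to Y$.

The objective in (4) is the average of the continuous function $I_Q(X;Y)+tD(Q\|P_{XY})$ over the posteriors $Q=P_{XY|U=u}$. In both cases the admissible posteriors form a compact convex set. By Carathéodory's theorem, both minima are attained by a finite-valued $U$.

### B. Properties

**Lemma 1** (Correlation of minimizers). *Let the alphabets be finite. A finite-valued minimizer for $L(t)$ satisfies $\rho_m(X;Y|U)\le t$. A finite-valued minimizer for $L^\to(t)$ satisfies $\rho_m(X;Y|U)\le\sqrt t$.*

*Remark 1.* The second statement is essentially the second-order condition of [8]. The first is its two-sided analogue, in the spirit of [6], [7].

*Proof:* Fix $u$ of positive probability with $\sigma:=\rho_m(X;Y|U=u)>0$, and compute expectations given $U=u$. Take singular functions $f(X),g(Y)$ of mean zero and variance one, so that $\mathbb E[f|Y]=\sigma g$ and $\mathbb E[g|X]=\sigma f$.

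For a mean-zero function $\eta(x,y)$ and small $\epsilon$, append to $U$ a variable $B\in\{\pm1\}$ with
$$P(B=b|x,y,u)=\tfrac12\big(1+b\epsilon\eta(x,y)\big),$$
and let $B$ be constant for the other values of $U$. For $Z$ equal to $X$, $Y$, or $(X,Y)$,
$$I(Z;B|U=u)=\tfrac12\epsilon^2\,\mathbb E\big[\mathbb E[\eta|Z]^2\big]+O(\epsilon^4).$$
Replacing $U$ by $(U,B)$ changes the objective by $P_U(u)$ times
$$(1+t)I(XY;B|U=u)-I(X;B|U=u)-I(Y;B|U=u).$$

For $\eta=f+g$, this equals $\epsilon^2(1+\sigma)(t-\sigma)+O(\epsilon^4)$, so minimality for $L(t)$ forces $\sigma\le t$. For $\eta=f$, the Markov chain is preserved and the expression equals $\frac12\epsilon^2(t-\sigma^2)+O(\epsilon^4)$. So minimality for $L^\to(t)$ forces $\sigma^2\le t$. ∎

To pass to general alphabets, embed each alphabet as a Borel subset of $\{0,1\}^{\mathbb N}$. Write $X_{[k]},Y_{[k]}$ for the first $k$ bits of $X,Y$.

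**Lemma 2** (Quantization). *For any sources and any $\beta\in[0,1]$,*
$$C_\beta(X;Y)\le\liminf_{k\to\infty}C_\beta(X_{[k]};Y_{[k]}).$$
*The same holds for $C^\to_\beta$.*

The proof is in Appendix A.

## III. Centralized Setting

### A. Area under the Information-Correlation Function

**Theorem 1** (Area inequality). *For any sources $X,Y$,*
$$\int_0^1C_\beta(X;Y)\,d\beta\le I(X;Y).\tag{5}$$
*Equality holds if $X,Y$ are jointly Gaussian vectors. The constant $1$ on the right cannot be reduced, even for finite alphabets.*

*Remark 2.* In particular, finite mutual information implies that $C_\beta$ is finite for every $\beta>0$, and that $C_\beta=o(1/\beta)$ as $\beta\downarrow0$.

*Proof:* First let the alphabets be finite. The function $L$ is a minimum of affine functions with slopes in $[0,H(XY)]$, so it is concave and Lipschitz. Taking $U=X$ gives $L(0)=0$, and a constant $U$ gives $L(1)\le I(X;Y)$.

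Suppose $L$ is differentiable at $t$, and let $U_t$ be a finite-valued minimizer. The affine function associated with $U_t$ touches $L$ from above at $t$. Hence, by Lemma 1,
$$L'(t)=I(XY;U_t)\ge C_t(X;Y).$$
Integration gives (5). For general alphabets, apply Lemma 2, Fatou's lemma, and $I(X_{[k]};Y_{[k]})\le I(X;Y)$.

For a Gaussian pair with correlation $\rho\in[0,1)$, (3) gives
$$\int_0^1C_\beta\,d\beta=\int_0^\rho\frac{\beta\,d\beta}{1-\beta^2}=-\frac12\log(1-\rho^2)=I(X;Y).$$
Gaussian vectors split into independent canonical pairs, so equality extends to them by additivity. If a canonical correlation equals one, then for $\beta<1$ any feasible $U$ determines a Gaussian variable, and both sides are infinite.

Finally, consider the quantizations of a Gaussian pair with $0<\rho<1$. By Lemma 2 and Fatou's lemma, the ratio of the two sides of (5) tends to one. ∎

**Corollary 1** (Worst-case ratio). *For $0<\beta<1$,*
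$$\frac1{2\beta}\le\sup\frac{C_\beta(X;Y)}{I(X;Y)}\le\frac1\beta,$$
*where the supremum is over sources with $0<I(X;Y)<\infty$.*

*Proof:* The upper bound follows from (5), since $C_\beta$ is nonincreasing. For the lower bound, write $\beta=\tanh s$ and take a Gaussian pair with $\rho=\tanh2s$. Then $C_\beta=s$, while concavity of $\tanh$ on $[0,\infty)$ gives $I(X;Y)=\int_0^{2s}\tanh v\,dv\le2s\beta$. ∎

### B. A Universal Threshold

The bound $I(X;Y)/\beta$ exceeds the mutual information for every $\beta<1$. The next result removes this excess at a fixed level.

**Theorem 2** (Upper bound on the threshold). *For any sources $X,Y$ and any $\beta\in[0.95,1]$,*
$$C_\beta(X;Y)\le I(X;Y).$$

*Remark 3.* We start from a minimizer of (4) and resample the sources alternately a random number of times. Resampling reduces the information in $U$. The correlation stays bounded away from one because, with fixed probability, no resampling takes place.

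*Proof:* By monotonicity and Lemma 2, we may take $\beta=0.95$ and assume finite alphabets. Write $I=I(X;Y)$, and let $U$ be a finite-valued minimizer for $L(1/2)$.

**Construction.** Set $(Z_0,Z_1)=(X,Y)$. Generate $Z_2,Z_3,Z_4$ successively from $Z_1$, and $Z_{-1},Z_{-2},Z_{-3}$ successively from $Z_0$. Each step applies $P_{X|Y}$ or $P_{Y|X}$ with fresh randomness.

For $-3\le k\le3$, let $E_k$ be the pair formed by $Z_k$ and $Z_{k+1}$, with the even-indexed variable first. Every $E_k$ has law $P_{XY}$. Independently of all these variables and of $U$, draw $N$ with probabilities
$$(w_{-3},\dots,w_3)=\tfrac1{10}(2,1,1,2,1,1,2).$$
Then $(\tilde X,\tilde Y):=E_N$ also has law $P_{XY}$. We show that $U$ is a suitable auxiliary variable for this pair.

**Rate.** Put $j_k=I(E_k;U)-I$. By the Markov property,
$$j_1+j_{-1}=I(Y;U)+I(X;U)-2I=j_0-I(X;Y|U)\le j_0.$$
For $k=1,2$, the same property gives
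$$I(Z_k;Z_{k+1}|U)=I-I(Z_{k+1};U)=-j_{k+1}.$$
The joint law of $(E_k,U)$ is a competitor in (4). Minimality therefore yields
$$-j_{k+1}+\tfrac12(I+j_k)\ge L(1/2)\ge\tfrac12(I+j_0),$$
that is, $j_{k+1}\le\frac12(j_k-j_0)$. The same argument applies on the negative side. Hence
$$j_2+j_{-2}\le-\tfrac12j_0,\qquad j_3+j_{-3}\le-\tfrac54j_0.$$
Since $I(E_N;U)\le I(E_N;U|N)$, we conclude that
$$I(\tilde X\tilde Y;U)-I\le\sum_kw_kj_k\le\tfrac1{10}\big(2+1-\tfrac12-\tfrac52\big)j_0=0.$$

**Correlation.** Condition on $U=u$, and define
$$\mathcal Q(f,g)=\mathbb E\big[\beta f(\tilde X)^2+\beta g(\tilde Y)^2-2f(\tilde X)g(\tilde Y)\big].$$
By (2), we must show that $\mathcal Q\ge0$ when $f(\tilde X)$ and $g(\tilde Y)$ are centered. Adding a constant $s$ to both centered functions lowers $\mathcal Q$ by $2(1-\beta)s^2$. So it suffices to prove $\mathcal Q\ge0$ under the normalization $\mathbb Ef(Z_0)+\mathbb Eg(Z_1)=0$.

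Let $\xi_k=f(Z_k)$ for even $k$ and $\xi_k=g(Z_k)$ for odd $k$, and put $a_k=(\mathbb E\xi_k^2)^{1/2}$. The normalization and Lemma 1 give
$$\mathbb E\xi_0\xi_1\le\operatorname{cov}(\xi_0,\xi_1)\le\tfrac14(a_0^2+a_1^2).$$
For the other pairs we use $\mathbb E\xi_k\xi_{k+1}\le a_ka_{k+1}$. Averaging over $N$, we obtain
$$10\mathcal Q\ge S(a_1,a_2,a_3,a_4)+S(a_0,a_{-1},a_{-2},a_{-3}),$$
where
$$S(a,b,c,d)=1.85a^2+1.9b^2+2.85c^2+1.9d^2-2ab-2bc-4cd.$$
This form is nonnegative, as is seen by adding the inequalities
$$2ab\le1.85a^2+0.55b^2,\quad 2bc\le1.35b^2+0.742c^2,\quad 4cd\le2.108c^2+1.9d^2.$$
Thus $\rho_m(\tilde X;\tilde Y|U)\le0.95$. ∎

**Theorem 3** (Lower bound on the threshold). *There are sources $(X_d,Y_d)$ with finite alphabets such that, as $d\to\infty$,*
$$C_{0.85}(X_d;Y_d)\ge I(X_d;Y_d)+\big(\tfrac1{70}-o(1)\big)\log d.$$

The proof is in Appendix B.

## IV. Distributed Setting

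### A. Problem Setup

In distributed common information extraction, one extractor observes $X^n$ and the other observes $Y^n$, where the pairs $(X_i,Y_i)$ are i.i.d. We study the multi-letter rate of [3, Thm. 10],
$$C^{(D)}_\beta(X;Y)=\inf_{n\ge1}\ \inf_{P_{U|X^n}P_{V|Y^n}:\ \rho_m(X^n;Y^n|UV)\le\beta}\frac1nI(X^nY^n;UV).\tag{6}$$
In [3] it is written for finite alphabets as a limit in $n$, which equals the infimum by subadditivity. We take (6) as the definition for general alphabets. Additivity of $C_\beta$, and the choice $n=1$ with $V$ constant, give
$$C_\beta\le C^{(D)}_\beta\le C^\to_\beta.\tag{7}$$

### B. Main Result

**Theorem 4** (Distributed area inequality). *For any sources $X,Y$,*
$$\int_0^12\beta\,C^{(D)}_\beta(X;Y)\,d\beta\le\int_0^12\beta\,C^\to_\beta(X;Y)\,d\beta\le I(X;Y).\tag{8}$$

*Remark 4.* The second inequality is an equality for erasure sources. Let $X$ be finite-valued, and let $Y$ equal $X$ with probability $t$ and be erased otherwise. For $U\to X\to Y$, the maximal correlation given $U=u$ is $\sqrt t$ unless $u$ determines $X$. Hence $C^\to_\beta=H(X)1\{\beta<\sqrt t\}$, while $I(X;Y)=tH(X)$.

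*Proof:* The first inequality follows from (7). For finite alphabets, $L^\to$ is concave and Lipschitz, with $L^\to(0)=0$ and $L^\to(1)\le I(X;Y)$. As in Theorem 1, Lemma 1 shows that its derivative at $t$ is at least $C^\to_{\sqrt t}$ almost everywhere. Integrate and substitute $t=\beta^2$. The general case follows from Lemma 2 and Fatou's lemma. ∎

To show that (8) is sharp when both extractors are active, we need a converse that holds at every blocklength.

**Theorem 5** (Gaussian sources). *Let $(X,Y)$ be a Gaussian pair with correlation $\rho$, and let $0<\beta\le\rho<1$. Then*
$$R_G(\beta)-\frac{3\rho}{1+\rho}\le C^{(D)}_\beta(X;Y)\le R_G(\beta),\qquad R_G(\beta):=\frac12\log\frac{\rho^2(1-\beta^2)}{\beta^2(1-\rho^2)}.$$

*Remark 5.* Thus $C^{(D)}_\beta=\log(1/\beta)+O(1)$ as $\beta\downarrow0$ for fixed $\rho$. In contrast, the single-letter lower bound $C_\beta^{(D,LB)}$ of [3, Thm. 10] stays bounded for this source. To see this, take unit variances and $(U,V)=(X+N_1,Y+N_2)$, where $(N_1,N_2)$ is a standard Gaussian pair with correlation $-\rho$, independent of $(X,Y)$. Then $U\to X\to Y$, $X\to Y\to V$, $\rho_m(UX;VY)=\rho$, and $\rho_m(X;Y|UV)=0$. So this choice is feasible for that bound at every $\beta$, at rate $\frac12\log\frac4{1-\rho^2}$.

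The proof of Theorem 5 is in Appendix C.

**Corollary 2** (Sharpness and worst-case ratio). *A Gaussian pair with correlation $\rho\in(0,1)$ satisfies*
$$\int_0^12\beta\,C^{(D)}_\beta(X;Y)\,d\beta\ge(1-6\rho)\,I(X;Y).$$
*Moreover, as $\beta\downarrow0$,*
$$\frac{e^{-1}-o(1)}{\beta^2}\le\sup\frac{C^{(D)}_\beta(X;Y)}{I(X;Y)}\le\frac1{\beta^2},$$
*where the supremum is over sources with $0<I(X;Y)<\infty$.*

*Proof:* Integration by parts gives $\int_0^\rho2\beta R_G(\beta)\,d\beta=I(X;Y)$. The gap in Theorem 5 contributes at most $3\rho^3\le6\rho I(X;Y)$, since $I(X;Y)\ge\rho^2/2$.

The upper bound on the ratio follows from (8) and monotonicity. For the lower bound, take $\rho=\sqrt e\,\beta$. Then $C_\beta^{(D)}\to1/2$ by Theorem 5, and $I(X;Y)\sim e\beta^2/2$. ∎

## V. Concluding Remarks

In this paper, we showed that mutual information bounds the information-correlation function at every positive correlation level, with no dependence on the alphabets. The constants in both area inequalities are optimal. The following points remain open.

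- **The threshold.** We locate the least $\beta$ for which $C_\beta\le I$ always holds only within $[0.85,0.95]$.
- **The pointwise constants.** Corollaries 1 and 2 leave factors of $2$ and, asymptotically, $e$.
- **The distributed rate.** We do not know whether $C^{(D)}_\beta=R_G(\beta)$ for Gaussian sources. Our proof of sharpness for two extractors also uses continuous alphabets.

## Appendix A: Proof of Lemma 2

Let $P=P_{XY}$, and assume that the lower limit $R$ is finite. Along a subsequence, choose $U_k$ feasible for $(X_{[k]},Y_{[k]})$ with rates tending to $R$. Generate $U_k$ from the quantized pair alone, so that $I(XY;U_k)=I(X_{[k]}Y_{[k]};U_k)$.

Let $\Lambda_k$ be the law of the posterior $P_{XY|U_k}$. The probability measures on $\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$ form a compact metrizable space under weak convergence. Hence a further subsequence of $\Lambda_k$ converges weakly to some $\Lambda$. All these laws have barycenter $P$.

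Draw $U\sim\Lambda$ and then draw $(X,Y)$ from the measure $U$. The pair has law $P$. Since relative entropy is nonnegative and lower semicontinuous,
$$I(XY;U)=\int D(Q\|P)\,\Lambda(dQ)\le R.$$

Let $\mathcal A_j$ be the set of $Q$ under which (2) holds for all functions of the first $j$ bits. It is closed, and $\Lambda_k(\mathcal A_j)=1$ for $k\ge j$. Hence $\Lambda(\bigcap_j\mathcal A_j)=1$. Functions of finitely many bits are dense in $L^2$ of any Borel probability measure on $\{0,1\}^{\mathbb N}$, so $\rho_m(X;Y|U)\le\beta$. This proves the first statement.

In the one-sided case, generate $U_k$ from $X_{[k]}$ alone. For cylinder sets $A,B$, put
$$\eta(x,y)=1_A(x)\big(1_B(y)-P_{Y|X}(B|x)\big).$$
Then $\int|\mathbb E_Q\eta|\,\Lambda_k(dQ)=0$. For any law with barycenter $P$, replacing $\eta$ by a continuous $\eta'$ changes this integral by at most $\mathbb E_P|\eta-\eta'|$. This error can be made arbitrarily small, so $\int|\mathbb E_Q\eta|\,\Lambda(dQ)=0$. There are countably many cylinder sets, and therefore $Q=Q_XP_{Y|X}$ for $\Lambda$-almost every $Q$. Thus $U\to X\to Y$. ∎

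## Appendix B: Proof of Theorem 3

### A. Construction

Erdős and Sachs [15] proved that for $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ on at most $4\sum_{t=1}^{g-2}(d-1)^t$ vertices. Take such a graph $G_0$ with $g=d$. It has at most $d^d$ vertices.

Let $G$ have vertices $(v,z)$, where $v$ is a vertex of $G_0$ and $z$ is a set of edges of $G_0$. Join $(v,z)$ to $(v',z\triangle\{vv'\})$ for each neighbor $v'$ of $v$. The components of $G$ are $\mathbb Z_2$-homology covers, which were used in [16] to combine large girth with coarse embeddability in Hilbert space.

Let $(X_d,Y_d)$ be a uniform ordered pair of adjacent vertices of $G$. Since $G$ is $d$-regular,
$$H(X_dY_d)-I(X_d;Y_d)=H(X_d|Y_d)+H(Y_d|X_d)=2\log d.$$
Every posterior of a feasible $U$ in (1) is a law $Q$ on ordered adjacent pairs with maximal correlation at most $0.85$. It therefore suffices to prove, uniformly over such $Q$, that
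$$H(Q)\le\big(\tfrac{139}{70}+o(1)\big)\log d.\tag{9}$$

Let $(X,Y)\sim Q$ and $\nu=\frac12(Q_X+Q_Y)$. For a function $\psi$ on the vertices, let $m_1,m_2$ and $v_1,v_2$ be the means and variances of $\psi(X),\psi(Y)$. Then $\operatorname{var}_\nu\psi=\frac12(v_1+v_2)+\frac14(m_1-m_2)^2$, and (2) gives
$$\mathbb E(\psi(X)-\psi(Y))^2\ge0.15(v_1+v_2)+(m_1-m_2)^2\ge0.3\operatorname{var}_\nu\psi.\tag{10}$$

### B. Localization

Applying (10) to indicators of components shows that $\nu$ is supported in one component. We work in that component from now on.

Apply (10) to $1\{e\in z\}$ and sum over the edges $e$ of $G_0$. The left sides sum to one. So two independent samples from $\nu$ satisfy $\mathbb E|z\triangle z'|\le20/3$. Hence there is a vertex $o=(v_o,z_o)$ such that $\ell(v,z):=|z\triangle z_o|$ has $\nu$-mean at most $20/3$.

Since $\ell$ changes by one along each edge, (10) also gives $\operatorname{var}_\nu\ell\le10/3$. Therefore
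$$M:=\max\{\ell(X),\ell(Y)\}\quad\text{satisfies}\quad\mathbb EM^2=O(1).\tag{11}$$

In the component of $o$, the odd-degree vertices of the edge set $z\triangle z_o$ form the set $\{v_o\}\triangle\{v\}$. So this edge set is an edge-disjoint union of a path from $v_o$ to $v$ and at most $\ell/d$ cycles. This has two consequences.

- The vertices with $\ell<d$ correspond to paths from $v_o$. They induce a tree rooted at $o$, in which $\ell$ is the depth.
- At most $(2d^2)^j$ vertices have $\ell=j$. Indeed, traverse the path and then the cycles. There are at most $d^j$ choices of steps, $2^j$ choices of the positions where cycles begin, and $(d^d)^{j/d}$ choices of their starting vertices.

### C. Depth Bound

Let $K_0=\lfloor\log d\rfloor$. By (11), there is an integer $K\in[K_0,2K_0)$ with
$$K^2\,Q(M=K+1)\le\mathbb EM^2/K_0=o(1).\tag{12}$$

Let $\mathcal T$ be the tree $\{\ell\le K\}$. Let the *core* $\mathcal S$ consist of $o$ and all vertices whose subtree in $\mathcal T$ has $\nu$-mass greater than $1/K_0$. The core is closed under taking ancestors, and $|\mathcal S|\le1+KK_0$. Each component $B$ of $\mathcal T\setminus\mathcal S$ has $\nu(B)\le1/K_0$.

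Set $(\phi_0,\phi_1,\phi_2,\phi_3)=(0,9,16,22)$ and $\phi_k=10(k-1)$ for $k\ge4$. Let $\psi=\phi_k$ at the vertices of $\mathcal T$ at distance $k$ from $\mathcal S$, and let $\psi=0$ outside $\mathcal T$. Since $0\le\psi\le10\ell$, we have $\mathbb E_\nu\psi^2=O(1)$.

By the Cauchy–Schwarz inequality, $\operatorname{var}_\nu(\psi1_B)\ge(1-1/K_0)\,\mathbb E_\nu[\psi^21_B]$. No edge joins two different sets $B$. Applying (10) to each $\psi1_B$ and summing gives
$$\mathbb E\big[0.15(\psi(X)^2+\psi(Y)^2)-(\psi(X)-\psi(Y))^2\big]\le o(1).\tag{13}$$

On $\{M\le K\}$, let $\kappa$ be the larger of the distances of $X$ and $Y$ from $\mathcal S$. There the integrand in (13) equals $q_\kappa$, where
$$(q_0,\dots,q_4)=(0,\,-68.85,\,1.55,\,75,\,143.6)$$
and $q_k=15[(k-1)^2+(k-2)^2]-100$ for $k\ge5$. In every case $q_k\ge70k-139$.

The integrand is at least $-100K^2$ when $M=K+1$, and it vanishes when $M>K+1$. Thus (12) and (13) imply
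$$\mathbb E[\kappa\,1\{M\le K\}]\le\tfrac{139}{70}+o(1).\tag{14}$$

### D. Entropy Bound

Let $J$ record the value of $M$, which endpoint attains it, and the value of $\kappa$ when $M\le K$. Since $\kappa\le M$ and $\mathbb EM=O(1)$, we have $H(J)=O(1)$.

Given $J$ with $M\le K$, the deeper endpoint determines the pair, which leaves at most $|\mathcal S|d^\kappa$ possibilities. Given $J$ with $M>K$, there are at most $d(2d^2)^M\le d^{4M}$ possibilities. Hence
$$H(Q)\le O(1)+\log|\mathcal S|+\big(\mathbb E[\kappa\,1\{M\le K\}]+4\,\mathbb EM^2/K\big)\log d.$$
Since $\log|\mathcal S|=o(\log d)$, (9) follows from (11) and (14). ∎

## Appendix C: Proof of Theorem 5

We may assume that $X$ and $Y$ are standard normal.

### A. Achievability

Let $s=\frac{\beta^2(1-\rho^2)}{\rho^2(1-\beta^2)}\le1$. Take $V$ constant and $U=\sqrt{1/s-1}\,X+N$, with $N$ an independent standard normal. Then $\operatorname{var}(X|U)=s$, and
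$$\rho_m^2(X;Y|U)=\frac{\rho^2s}{\rho^2s+1-\rho^2}=\beta^2.$$
The rate is $\frac12\log(1/s)=R_G(\beta)$.

### B. A Scalar Covariance Inequality

We use Fathi's inequality [14, Thm. 1.1]. If $\gamma$ is the standard normal law and $\mu$ is centered, then for any $\nu$ the quadratic Wasserstein distance satisfies
$$W_2^2(\mu,\nu)\le2D(\mu\|\gamma)+2D(\nu\|\gamma).$$

Let $A,B$ be square-integrable nondecreasing functions of one real random variable. Their coupling is optimal for $W_2$. After centering, Fathi's inequality therefore reads $\operatorname{cov}(A,B)\ge h(A)+h(B)-\log2\pi$. Applying this to $tA$ and $B$, with $t=2\pi e\cdot e^{-h(A)-h(B)}$, gives
$$\operatorname{cov}(A,B)\ge\frac{e^{h(A)+h(B)}}{2\pi e}.\tag{15}$$
This also holds if an entropy is $-\infty$, since the covariance is nonnegative.

**Lemma 3** (Covariance under a bilinear interaction). *Let $(X,Y)$ have density $a(x)b(y)e^{cxy}$ on $\mathbb R^2$, with $c>0$. Let $A=f(X)$ and $B=g(Y)$, with $f,g$ nondecreasing. Assume that $X,Y,A,B$ are square-integrable and that the four entropies below are finite. Then*
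$$\log\operatorname{cov}(A,B)\ge\log c+h(X|Y)+h(Y)+h(A|Y)+h(B)-2\log(2\pi e).$$

*Proof:* The set of $y$ with $\int(1+|f(x)|)a(x)e^{cxy}dx<\infty$ is an interval, and $Y$ lies in its interior almost surely. On this interior, $m(y)=\mathbb E[A|Y=y]$ is smooth and
$$m'(y)=c\operatorname{cov}(A,X|Y=y)>0.$$
The inequality is strict because $A$ is nonconstant and the conditional laws of $X$ are mutually absolutely continuous. A change of variables, followed by (15) given $Y=y$, yields
$$h(m(Y))=h(Y)+\mathbb E\log m'(Y)\ge h(Y)+\log c+h(A|Y)+h(X|Y)-\log(2\pi e).$$
Finally, $\operatorname{cov}(A,B)=\operatorname{cov}(m(Y),g(Y))$. A second application of (15) proves the lemma. ∎

### C. Converse

Put $r=\rho/(1+\rho)$ and $c=\rho/(1-\rho^2)$. If $\beta\ge1/6$, then (3) and (7) suffice, because
$$R_G(\beta)-C_\beta=\log\big(r(1+1/\beta)\big)\le\log(7r)\le7r/e<3r.$$

Assume now that $\beta<1/6$. Let $W=(U,V)$ be feasible in (6), with $R=\frac1nI(X^nY^n;W)$ finite. Then $I(X^n;U)$ and $I(Y^n;V)$ are finite, so the two channels have densities with respect to $P_U$ and $P_V$. By Bayes' rule, the density of $(X^n,Y^n)$ given $W=w$ has the form
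$$a_w(x^n)\,b_w(y^n)\,e^{c\langle x^n,y^n\rangle}.\tag{16}$$

**Step 1: The residual mutual information is small.** Let $\delta=\frac1nI(X^n;Y^n|W)$. For fixed $w$, the information density $\imath$ of (16) satisfies
$$\imath(x,y)+\imath(x',y')=c\langle x-x',y-y'\rangle+\imath(x,y')+\imath(x',y).$$
Average over two independent draws $(x,y)$ and $(x',y')$ from (16). By Jensen's inequality, the last two terms have nonpositive means. Averaging also over $w$, we get
$$n\delta\le c\sum_i\mathbb E\operatorname{cov}(X_i,Y_i|W).$$
By (2), $2(1-\beta)\operatorname{cov}(X_i,Y_i|W)\le\beta\operatorname{var}(X_i-Y_i|W)$. The last variance has mean at most $2(1-\rho)$. Hence
$$\delta\le\frac{r\beta}{1-\beta}.\tag{17}$$

**Step 2: Test functions.** We apply the Knothe–Rosenblatt transform to the two sequences in opposite orders. Let $\Phi$ be the standard normal distribution function, let $F$ denote conditional distribution functions, and set
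$$A_i=\Phi^{-1}\big(F(X_i|X^{i-1},W)\big),\qquad B_i=\Phi^{-1}\big(F(Y_i|Y_{i+1}^n,W)\big).$$
Then $A_i$ is standard normal and independent of $(X^{i-1},W)$. Likewise, $B_i$ is standard normal and independent of $(Y_{i+1}^n,W)$. Given $W$, they are functions of $X^n$ and $Y^n$ respectively, so
$$\mathbb E[A_iB_i]\le\beta.\tag{18}$$

Data processing gives $I(A_i;X^{i-1}Y^nW)\le I(X_i;Y^n|X^{i-1}W)$, and similarly for $B_i$. By the chain rule,
$$\sum_iI(A_i;X^{i-1}Y^nW)\le n\delta,\qquad\sum_iI(B_i;Y_{i+1}^nX^nW)\le n\delta.\tag{19}$$

Let $T_i=(W,X^{i-1},Y_{i+1}^n)$. A law with mean $m$ has relative entropy at least $m^2/2$ with respect to $\gamma$. Hence $\mathbb E[\mathbb E[A_i|T_i]^2]\le2I(A_i;T_i)$, and similarly for $B_i$. By (19) and the Cauchy–Schwarz inequality,
$$\sum_i\mathbb E\big|\mathbb E[A_i|T_i]\,\mathbb E[B_i|T_i]\big|\le2n\delta.$$
Together with (18), this gives
$$\frac1n\sum_i\mathbb E\operatorname{cov}(A_i,B_i|T_i)\le\beta+2\delta.\tag{20}$$

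**Step 3: Reduction to the scalar inequality.** Given $T_i$, one factor of each product $x_jy_j$ with $j\ne i$ is fixed. Integrating out the other free coordinates in (16) shows that $(X_i,Y_i)$ has a conditional density of the form $a(x)b(y)e^{cxy}$. Moreover, given $T_i$, the variables $A_i$ and $B_i$ are nondecreasing functions of $X_i$ and $Y_i$ respectively.

Since conditioning reduces entropy,
$$\begin{aligned}\sum_i\big[h(X_i|Y_iT_i)+h(Y_i|T_i)\big]&\ge h(X^n|Y^nW)+h(Y^n|X^nW)\\&=h(X^nY^n|W)-n\delta\\&=n\big[\log(2\pi e)+\tfrac12\log(1-\rho^2)-R-\delta\big].\end{aligned}$$
In the same way, (19) gives
$$\sum_i\big[h(A_i|Y_iT_i)+h(B_i|T_i)\big]\ge n\big[\log(2\pi e)-2\delta\big].$$
Each entropy in these two sums is at most $\frac12\log(2\pi e)$, so all of them are finite. Lemma 3 therefore applies for almost every value of $T_i$, and
$$\frac1n\sum_i\mathbb E\log\operatorname{cov}(A_i,B_i|T_i)\ge\log\frac\rho{\sqrt{1-\rho^2}}-R-3\delta.$$

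By Jensen's inequality and (20), the left side is at most $\log(\beta+2\delta)\le\log\beta+2\delta/\beta$. Using (17) and $\beta<1/6$, we obtain
$$R\ge\log\frac{\rho}{\beta\sqrt{1-\rho^2}}-\Big(3+\frac2\beta\Big)\delta\ge R_G(\beta)-r\,\frac{2+3\beta}{1-\beta}\ge R_G(\beta)-3r.$$
This holds for every $n$ and every feasible $(U,V)$, which proves the converse. ∎
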